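# A Polynomial-Time Approximation Scheme for Best Responses in Cultaptation with Stationary Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cultaptation is an evolutionary game in which agents divide their lives among innovating, observing others, and exploiting what they have learned. Carr, Raboin, Parker and Nau showed how to compute an ε-best response, given an oracle for the outcomes of observation. Their algorithm takes time exponential in an agent's expected lifetime $1/d$.

We work in their model, with the oracle held fixed and with additive error measured as a fraction ε of the largest utility. We prove the following.

1. If each observation reveals a new action whose utility has a fixed distribution, an ε-best response can be computed in time $\mathrm{poly}(L)\,(\epsilon^{-1}\log(2/d))^{O(\epsilon^{-3}\log(1/\epsilon))}$, where $L$ is the binary length of the input. For fixed ε this is polynomial in $L$, and polylogarithmic in the lifetime.
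2. Suppose observations may also fail or report a uniformly random known action, with probabilities depending only on the agent's age and the number of actions it knows. Then for fixed ε the time is quasi-polynomial in $1/d$.
3. For arbitrary black-box oracles, exponential dependence on $1/d$ is unavoidable.

**Keywords:** Evolutionary Games, Social Learning, Cultaptation, Approximation Schemes

## 1 Introduction

An animal that needs a new skill can discover one for itself or copy one from a neighbor. Either choice takes time away from using the skills it already has, and whatever it learns may go out of date. The Cultaptation game [16] was designed to study this tradeoff.

The main algorithmic result on the game is Theorem 4 of Carr, Raboin, Parker and Nau [4]. Let $\mu$ be the number of exploitable actions, $V$ the set of utilities (scaled so that the largest is 1), and $d$ the probability of death per round. Their lookahead search finds an ε-best response in time

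$$O\big((\mu|V|)^{k}\big),\qquad k=\log_{1-d}(d\epsilon)\approx \frac1d\ln\frac1{d\epsilon}.$$

Caching helps, but the number of cached states can still be exponential in $\min(\mu,k)$. This cost confined their experiments to $d\ge 0.25$, whereas the tournament used $d=0.02$.

Our objective is to determine how much of the cost is necessary. Our results are as follows.

**1. Stationary observations (Section 7).** Suppose that observation, like innovation, returns a new action whose utility has a fixed distribution. Theorem 1 computes an ε-best response in time

$$\mathrm{poly}(L)\cdot\big(\epsilon^{-1}\log_2(2/d)\big)^{O(\epsilon^{-3}\log(1/\epsilon))}.$$

For fixed ε, the dependence on the lifetime falls from exponential to polylogarithmic.

*Generalizability:* The two utility distributions, their support, the number of actions, and the probabilities of change and death are all arbitrary. The assumption on observation is our reading of the oracle used in the implementation in [4].

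**2. Anonymous observations (Section 8.1).** Theorem 2 gives time $\mathrm{poly}(L)\exp\big(O(\epsilon^{-2}\log^3(1/(d\epsilon)))\big)$ when observations may also fail or report a uniformly random known action.

*Generalizability:* The probabilities may depend on the agent's age and on how many actions it knows, but on nothing else.

**3. Arbitrary observations (Section 8.2).** The theorem in [4] allows any history-dependent oracle. Theorem 3 shows that for $\epsilon\le1/16$ and small $d$, every algorithm in that setting needs $(1/\epsilon)^{\Omega(1/d)}$ oracle queries. So any subexponential improvement must restrict the oracle.

These bounds are asymptotic. If $d$ is fixed and ε tends to 0, the search in [4] is faster than ours.

## 2 Cultaptation Social-Learning Game

There are $\mu$ exploitable actions. In every round, each action's utility is redrawn from a distribution $\pi$ with probability $c$, unseen by the agents. An agent makes one move per round:

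- **Innovation** (Inv) reveals an unknown action and its utility, and pays nothing.
- **Observation** (Obs) reveals an action that another agent exploited, with its utility, and pays nothing.
- **Exploitation** of a known action pays, and reveals, its current utility.

Agents die with probability $d$ per round and reproduce in proportion to their average utility per round. Following Section 7 of [4], we judge a strategy by its *expected per-round utility* (EPRU) and summarize the other agents by a fixed oracle $\pi_{\rm Obs}$. We use no claim about how EPRU translates into population share.

## 3 Motivating Discussion

A natural plan is to group rounds into blocks, forget old information, and count similar actions only approximately. Each step meets an obstacle.

**Blocks.** Rounding times slightly changes the distribution of every percept. An agent receives about $1/d$ percepts, so we cannot add up these errors. We instead simulate the percepts exactly, from a slightly earlier point in each action's past.

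**Forgetting.** Information that is nearly worthless for each action can be valuable in bulk.

**Example 1.** Suppose $\pi$ is concentrated at 0 and $c$ is tiny. An agent knows many actions that had utility 1 so long ago that each is unchanged with probability only $1/100$. About 100 attempts will find an unchanged one, which then pays 1 for about $1/c$ rounds.

We show that a small amount of extra learning is a substitute for such survivors.

**Counting.** A strategy that relies on approximate counts may try to use actions it does not have. We repair this by mixing blank entries into its repertoire at random.

## 4 Related Work

### 4.1 Social Learning

Rendell et al. [16] describe the tournament and its results. The lookahead algorithm was developed in [3, 4]. Carr's dissertation [2] adds approximations for larger games; we know of no worst-case guarantee for them. Yoshida, Hisakado and Mori [18] study a variant in which a move is valued by assuming that the resulting action is exploited for the rest of the game. We know of no earlier subexponential bound for ε-best responses in Cultaptation.

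### 4.2 Related Computational Techniques

Cultaptation is a form of restless bandit problem, a class that is PSPACE-hard in general [15]. Myopic play is optimal for identical, positively correlated two-state arms [1], and for multi-state arms under ordering and reward-separation conditions [14]. Guha, Munagala and Shi [10] give a $(2+\epsilon)$-approximation for two-state arms under average reward. In these models all arms are available from the start.

Sparse sampling [11] is exponential in the horizon. The quasi-polynomial planner of Golowich, Moitra and Rohatgi [9] needs each observation to be informative about the whole hidden state, which fails here. The schemes of Fu, Li and Xu [8] and Segev and Singla [17] also group decisions into blocks, but concern items whose values do not keep changing.

We borrow approximate counters from Morris [13], in essentially the floating-point form of Csűrös [5]. The age buckets in Section 8.1 are a variant of exponential histograms [6]. Sampling hidden information from its posterior is a standard simulation device, and Section 8.2 uses the familiar needle-in-a-tree argument (compare [11]).

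## 5 Formal Model

**Game definition.** A game $G$ specifies $\mu\ge1$, $c\in[0,1]$, $d\in(0,1)$, a finite set $V$ of nonnegative utilities, a distribution $\pi$ on $V$, and an oracle. All numbers are rational and written in binary, with total length $L$. We scale utilities so that $\max V=1$, and write $\lambda=1-c$.

### 5.1 Transition Probabilities

Inv is legal while fewer than $\mu$ actions are known, and returns a new action with a value drawn from $\pi$. To *read* an action is to receive a percept about it. If an action was last read $k$ rounds ago with value $v$, then exploiting it returns and pays a value with distribution

$$\lambda^k\,\mathbf 1_v+(1-\lambda^k)\,\pi, \tag{1}$$

where $\mathbf 1_v$ is the point mass at $v$. This is the law given by the rules of the game; Equations 4 and 5 of [4] state it with an off-by-one exponent.

**Definition.** The oracle is *stationary* if Obs behaves like Inv with $\pi$ replaced by a fixed distribution $\rho$ on $V$, which is part of the input. □

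Sections 7.5.2 and 8.1.1 of [4] describe the implemented oracle as constant and of the same form as the innovation distribution. They do not say how reports of already known actions are treated, and Section 8.1 below allows such reports. Until then, the oracle is stationary.

### 5.2 Evaluating Strategies

Strategies may be mixed, so they may use private randomness and memory. Let $u_t\in[0,1]$ be the utility earned at age $t$ by an agent that never dies. Then

$$\mathrm{EPRU}(s)=\sum_{j\ge1}d(1-d)^{j-1}\,\mathbb E\,\frac{u_1+\dots+u_j}{j}=\sum_{t\ge1}w_t\,\mathbb Eu_t,\qquad w_t=\sum_{j\ge t}\frac{d(1-d)^{j-1}}{j}. \tag{2}$$

The weights $w_t$ decrease and sum to 1. We write $\mathrm{OPT}(G)$ for the supremum of EPRU. An *ε-best response* is a strategy with EPRU at least $\mathrm{OPT}(G)-\epsilon$.

It is convenient to let an agent *pass*. This gives it no advantage. Passes made before anything is learned can be skipped, and a later pass can be replaced by an exploitation whose result is ignored.

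## 6 Analysis of EPRU

This section provides three tools for moving strategies between games.

### 6.1 Delays

Say that a set of rounds has *density at most η* if it contains at most $\eta t$ of the first $t$ rounds, for every $t$.

**Lemma 1.** *A set of density at most η has total weight at most η. Inserting rounds into a play, so that they form such a set, lowers $\sum_t w_tu_t$ by at most η.*

**Proof.** The first claim follows from the first expression in (2), applied to the set's indicator. If round $t$ moves to $f(t)\ge t$, the loss is at most $\sum_t(w_t-w_{f(t)})$. This is the total weight of the inserted rounds. □

### 6.2 Clocks and Hindsight

Number the actions in the order in which they are learned. Give each an independent stationary Markov chain, indexed by all integers, which is redrawn from $\pi$ with probability $c$ at each time. An action learned by Obs instead holds an independent draw from $\rho$, from the time it is learned until its next redraw. Reading these chains produces exactly (1).

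We will use two variations:

- In a game with *clock* $\sigma$, the chains are read in round $t$ at time $\sigma_t$.
- A *restart* replaces every action's values by a new independent stationary chain. The agent still knows the actions' names.

Clocks are nondecreasing between restarts. The original game has $\sigma_t=t$ and no restarts.

**Lemma 2.** *Suppose that whenever an agent reads an action, it may also ask about that action's values and redraws up to the time of the reading. Any such strategy can be imitated by an ordinary strategy, with the same joint distribution of moves and utilities.*

**Proof.** The answers received about an action concern only times up to its last reading, at which its value is known. By the Markov property, the next percept therefore has its ordinary distribution, even given all the answers. An ordinary agent can sample each answer from its conditional distribution given the new percept and its record so far. By induction, the record has the required distribution. □

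**Lemma 3.** *Let $s$ be a strategy for a game with clock $\sigma$, where $\sigma_t$ and the restarts are determined by the record of $s$ before its $t$-th percept. Let $\sigma'$ be a deterministic clock with $0\le\sigma'_t-\sigma_t\le\Delta$. Then the game with clock $\sigma'$ and the same restarts has a strategy with EPRU at least $\mathrm{EPRU}(s)-c\Delta$.*

**Proof.** Simulate $s$ and copy its passes, innovations and exploitations. Using Lemma 2, show $s$ the value at time $\sigma_t$.

When $s$ observes in round $t$, sample $T$ with $P(T>\sigma_t+k)=\lambda^k$ for $k\ge0$.

- If $T>\sigma'_t$, observe. Treat the returned value as having held throughout $[\sigma_t,\sigma'_t]$.
- Otherwise innovate. Treat the new action as holding an independent draw from $\rho$ on $[\sigma_t,T)$, and as following its actual chain from $T$ onward.

Averaged over $T$, the resulting path starts from $\rho$ at time $\sigma_t$ and evolves according to (1). It equals the actual path from $\sigma'_t$ onward. Thus $s$ plays against independent paths with the correct distributions.

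The play of $s$ through round $t$ depends on the current paths only up to time $\sigma_t$. Given that play, the exploited action has the same value at $\sigma'_t$ as at $\sigma_t$ with probability at least $\lambda^\Delta\ge1-c\Delta$. Now apply (2). □

## 7 Finding an ε-Best Response Strategy

We transform $G$ into a small Markov decision process (MDP), solve it, and translate the solution back.

### 7.1 Problem Specification

Fix $0<\epsilon\le1/2$. Table 1 lists our parameters.

| Symbols | Values | Purpose |
|---|---|---|
| $K,\ \delta$ | $\lceil30/\epsilon\rceil,\ 1/K$ | accuracy |
| $H$ | $\lceil K/d\rceil$ | horizon |
| $b,\ \beta$ | $1+\lfloor\delta/c\rfloor,\ \lambda^b$ | block length, and chance of no redraw in a block |
| $W,\ B$ | $12K\lceil\log_2K\rceil,\ KW$ | blocks needed to forget, and blocks per epoch |
| $\gamma,\ r$ | $\delta/B,\ 1+\gamma$ | tolerance in counts |
| $q$ | $\gamma/(4B)$ | rate of extra learning |

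*Table 1: Parameters of the algorithm. The values $b$ and $\beta$ refer to the game $G_0$ below.*

Since $(1-d)^H\le\delta$, the terms with $j>H$ in (2) contribute at most δ.

Let $G_0$ be $G$ with two changes. If $c=0$, we replace it by $\delta/H^2$. We also round every utility down to a multiple of δ, so at most $K+1$ values remain.

**Lemma 4.** *$\mathrm{OPT}(G)\le\mathrm{OPT}(G_0)+3\delta$. Every strategy for $G_0$ yields one for $G$ with a loss of at most $2\delta$.*

**Proof.** Changing $c$ alters the distribution of each of the first $H$ percepts by at most $\delta/H$ in total variation. So it changes every EPRU by at most $2\delta$.

A rounded percept has distribution (1), with rounded $v$ and $\pi$, even given the unrounded past. An agent in the rounded game can therefore sample unrounded percepts as in Lemma 2, losing at most δ per round. Conversely, an agent in the unrounded game can round its percepts and lose nothing. □

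In $G_0$ we have

$$c(b-1)\le\delta,\qquad 1-\beta\ge\delta/2,\qquad \beta^W\le q\delta^2. \tag{3}$$

Indeed, $cb>\delta$ gives $\beta\le e^{-\delta}$. Hence $\beta^W\le K^{-12}$, while $1/(q\delta^2)=4K^5W^2\le576K^9\le K^{12}$.

### 7.2 Blocks and Epochs

**Definition.** The *epoch game* $\mathcal E(R,\mu')$ has $\mu'$ actions and the distributions of $G_0$. The agent divides its life adaptively into *blocks*, each lasting between $b/R$ and $Rb$ rounds. The clock is constant within a block and advances by $b$ between blocks. Every $B$ blocks form an *epoch*, and there is a restart between epochs. □

Our first lemma deals with the survivors of Example 1.

**Lemma 5.** $\mathrm{OPT}(G_0)\le\mathrm{OPT}(\mathcal E(r,\lfloor r\mu\rfloor))+5\delta$.

**Proof.** By Lemma 3 and (3), we lose at most δ by passing to the clock $b\lceil t/b\rceil$. Call this the *block game*. It has blocks of exactly $b$ rounds and no restarts. Between blocks, each action is redrawn with probability $1-\beta$. Fix a strategy $s$ for it, and let $a_j$ be the expected number of observations that $s$ makes in block $j$.

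*Scouting.* For an epoch $e\ge2$, put $J=(e-1)B$ and

$$A=\min(\mu,2b/\delta),\qquad A_e=\sum_{j\le J}a_j\beta^{J-j},\qquad m=\lfloor qA\rfloor,\qquad m_e=\lfloor qA_e\rfloor.$$

By (3), $A_e\le2b/\delta$. Since $\sum_j a_j\le\mu$, we also have $\sum_eA_e\le\mu/(1-\beta^B)\le2\mu$.

Our agent begins each block of epoch $e\ge2$ with $m+m_e$ extra rounds. It reads $m$ actions reserved for this purpose, innovating them on the first occasion, and it makes $m_e$ observations. These actions are hidden from $s$. Let $F$ be the largest value read in these rounds, or 0 if there is none.

Scouting adds at most $4qb/\delta\le\gamma b$ rounds per block. It uses at most $q\mu+2Bq\mu\le\gamma\mu$ actions in total. So it is legal in $\mathcal E(r,\lfloor r\mu\rfloor)$.

*Simulation.* In the first epoch, copy $s$. At the start of a later epoch, consider each action $i$ known to $s$, last seen by $s$ in block $j_i$ with value $v_i$. Independently sample $T_i>j_i$ with $P(T_i>j)=\beta^{j-j_i}$.

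If $s$ exploits $i$ in a block $j<T_i$ of this epoch, show it $v_i$, and exploit that block's best scouted action instead, earning $F$ (pass if there is none). In every other case, copy the move of $s$ and show it the actual percept.

This simulates the block game exactly, with $T_i$ serving as the first redraw after the last reading. In particular, the first reading of $i$ at or after $T_i$ is a fresh draw from $\pi$, because our agent has not read $i$ since the restart.

*Survivors.* Let $Z=\max\{v_i:T_i>J+W\}$, with $Z=0$ if this set is empty. After the first $W$ blocks of the epoch, we lose at most $(Z-F)^+$ per round. Fix $x\ge0$, and let $y$ and $y'$ be the probabilities that draws from $\pi$ and $\rho$ exceed $x$.

We bound $P(Z>x)$ in the block game, by counting values above $x$ that were seen by block $J$ and are not redrawn through block $J+W$.

- The expected number that came from Obs is at most $\sum_{j\le J}a_jy'\beta^{J+W-j}=\beta^WA_ey'$.
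- Each round reveals a new draw from $\pi$ exceeding $x$ with probability at most $y$. So the expected number that came from $\pi$ is at most $\sum_{j\le J}by\beta^{J+W-j}\le\beta^W(2b/\delta)y$.
- That last expectation is also at most $\beta^W\mu y$. Such a value requires one of the $\mu$ stationary chains to exceed $x$ in block $J$ and then avoid $W$ chances of a redraw.

Together with (3), these give

$$P(Z>x)\le\delta^2\big((m+1)y+(m_e+1)y'\big),\qquad P(F\le x)=(1-y)^m(1-y')^{m_e}.$$

The quantity $(m+1)y(1-y)^m$ is a binomial probability, so it is at most 1, and likewise for $m_e$ and $y'$. The product of the two displayed probabilities is thus at most $2\delta^2$. The smaller of them is at most $2\delta$, and hence

$$\mathbb E(Z-F)^+=\int_0^1P(F\le x<Z)\,dx\le2\delta.$$

The first $W$ blocks of the epochs $e\ge2$ have density at most $W/B=\delta$ among the rounds of $s$. The scouting rounds have density at most $\gamma\le\delta$, because the first epoch has none. By Lemma 1, the total loss is at most $\delta+2\delta+\delta+\delta$. □

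**Lemma 6.** *Every strategy for $\mathcal E(r^5,\mu)$ yields one for $G_0$ with a loss of at most $6\delta$.*

**Proof.** Let $R=r^5$, so that $(R-1)B\le6\delta<1$. The first $j$ blocks of an epoch have a total length that differs from $jb$ by less than $b$, and hence by at most $b-1$.

If the epoch starts in round τ, we may take the clock in its $j$-th block to be $\sigma_t=\tau+(j-1)b-(b-1)$. Then $0\le t-\sigma_t\le3(b-1)$. By Lemma 3, we can pass to the true clock at a loss of $3\delta$. Call the resulting strategy $s$. It still uses restarts.

Replace each restart by a wait of $Wb$ passes. When $s$ next exploits a previously known action, use Lemma 2 to ask whether that action was redrawn during the wait. If it was, show $s$ its actual values for this epoch. If not, show $s$ values from a privately simulated, independent stationary chain.

Whatever the answers are, $s$ sees new independent stationary chains. Its play therefore has the correct distribution and is independent of which actions were redrawn during the waits. So the action it exploits in a given round is a simulated one with probability at most $\beta^W\le\delta$.

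Each wait follows an epoch of at least $Bb/2$ rounds. The waits thus have density at most $2\delta$, and Lemma 1 completes the proof. □

### 7.3 State Aggregation

We now discard the names of the actions.

**Definition.** The *token game* $\mathcal T(R)$ has blocks and epochs as in $\mathcal E(R,\mu)$. Each epoch has an *old pile*, whose size is the number of Inv and Obs moves made before that epoch. It also has a pile $(j,v)$, initially of size 0, for each $j\in\{1,\dots,B\}$ and each value $v$. The moves in block $j$ of the epoch are:

- **Inv** and **Obs**, which return draws from $\pi$ and $\rho$ and pay nothing. At most $R\mu$ such moves are allowed in a lifetime.
- **Draw**, from the old pile or from a pile $(i,v)$ with $i<j$. This returns and pays a value with distribution $\pi$ or $\beta^{j-i}\mathbf 1_v+(1-\beta^{j-i})\pi$, respectively. The number of draws from a pile may not exceed $R$ times its size.
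- **Repeat**, which pays the largest value returned so far in this block, or 0 if there is none.

Each Inv, Obs or Draw that returns $v$ adds one to the size of pile $(j,v)$. Draws do not reduce sizes. □

**Lemma 7.** *$\mathrm{OPT}(\mathcal E(r,\lfloor r\mu\rfloor))\le\mathrm{OPT}(\mathcal T(r))$. Every strategy for $\mathcal T(r^5)$ yields one for $\mathcal E(r^5,\mu)$ with a loss of at most $6\delta$.*

**Proof.** For the first claim, consider an exploitation of an action not yet read in the current block. Replace it by a draw from the pile of its last reading in this epoch, or from the old pile if there is none. No pile is drawn more often than its size. Every other exploitation has a known result. Replace these, and all passes, by Repeat, which pays at least as much.

For the second claim, let $R=r^5$ and simulate the token strategy. Represent each unit of a pile's size by a token, which is either blank or bears the name of an actual action.

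- Choose a uniformly random μ-element subset of $\{1,\dots,\lfloor R\mu\rfloor\}$. Perform the $n$-th learning move if $n$ is in the subset, and write the action's name on the new token. Otherwise pass, simulate the percept, and leave the token blank.
- At the start of an epoch, fill the old pile with one token for each earlier learning move, named if that move was performed.
- When a pile reaches its final size $I$, add $\lfloor RI\rfloor-I$ blanks and shuffle it uniformly.
- For a Draw, take the next token. If it is named, exploit that action and copy the name to the new token. Otherwise pass, simulate the percept, and create a blank.
- For Repeat, exploit the action on the first token of this block that has the largest value. Pass if that token is blank or does not exist.

Each name appears on at most one undrawn token of the current epoch. That token's pile correctly describes the action's last reading. So every percept has the distribution required by $\mathcal T(R)$, whatever the subset and shuffles are. Conditional on the entire simulated play, the subset and shuffles are therefore independent and uniform.

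Under this conditioning, old tokens and tokens created by learning are named with probability at least $1/R$. A draw selects one of the pile's original tokens, uniformly, with probability at least $1/R$. It does so independently of which of them are named. By induction, a token created in block $j$ is named with probability at least $R^{-(j+1)}$.

Each simulated payment is thus collected with probability at least $R^{-(B+1)}\ge1-5\gamma(B+1)\ge1-6\delta$. □

### 7.4 Approximate Counters

The rules and EPRU of the token game depend on the block's index in its epoch, the block's best value, and $C=2B(K+1)+6$ counts. The counts are:

- the age $t$;
- the total utility $U$, in units of δ;
- the number $n$ of learning moves;
- the length $\ell$ of the current block so far;
- each pile's size and number of draws.

We store these counts in floating point. Let $p$ be the least integer with $2^p\ge40\gamma^{-2}\lceil\log_2(2CH^2K^2)\rceil$. An integer is *representable* if it has at most $p$ significant binary digits.

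To add $a\ge0$ to a stored count $\hat x$, we round $\hat x+a$ at random, without bias, to one of the neighboring representable integers. Stored counts are capped at the least power of two that is at least $2HK$. When an epoch begins, $\hat n$ is copied into the old pile's size counter. Counters for a new block or a new pile start at 0.

A counter with true count $x$ is *accurate* if $|\hat x-x|\le\gamma x/2$. This implies $x/r\le\hat x\le rx$.

**Lemma 8.** *Under any strategy, including one that sees the counters, all counters are accurate throughout the first $H$ rounds with probability at least $1-\delta$.*

**Proof.** True counts in these rounds are at most $HK$. Fix a counter, between two of its resets, and an integer $1\le z\le HK$. Let $M$ be the sum of its rounding errors. Stop the sum at the counter's first inaccuracy, or just before an addition would take its true count above $z$.

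Then $M$ is a martingale. Every number rounded is at most $2z$, so the cap plays no role and each error is at most $g=2^{2-p}z$ in absolute value. Since $\hat x$ is representable, $\hat x+a$ exceeds its lower neighbor by at most $a$. That step therefore has conditional variance at most $ag$, and the conditional variances sum to at most $zg$.

Freedman's inequality [7] says that a martingale with increments bounded by $g$ and total conditional variance at most $S$ satisfies $P(|M|\ge\theta)\le2\exp(-\theta^2/(2S+2g\theta/3))$. Taking $\theta=\gamma z/2$ shows that the first inaccuracy occurs at true count $z$ with probability at most

$$2\exp\big(-\gamma^2z/(10g)\big)=2\exp(-\gamma^22^p/40)\le\frac{1}{CH^2K^2}.$$

Sum over the $HK$ choices of $z$ and the at most $CH$ periods between resets. The copied counter is accurate whenever $\hat n$ was. □

In $\mathcal T(R)$, the legality of a move is decided by four tests:

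| To do this | one needs |
|---|---|
| learn | $n+1\le R\mu$ |
| draw from a pile | $\text{draws}+1\le R\cdot\text{size}$ |
| play another round in this block | $\ell+1\le Rb$ |
| close this block | $\ell\ge b/R$ |

**Definition.** The state of the MDP $\mathcal M$ consists of the stored counts, the block index, and the block's best value. A decision says whether to close the current block, and then which token move to make. Legality is decided by the four tests, using the stored counts and $R=r^3$. The reward after a round is $d\min(1,\delta\hat U/\hat t\,)$, and the discount factor is $1-d$. □

Some decision is always legal: Repeat if $\hat\ell<b$, and otherwise close the block and Repeat. The same holds in the token game.

**Lemma 9.** *$\mathrm{OPT}(\mathcal T(r))\le\mathrm{OPT}(\mathcal M)+3\delta$. Every policy for $\mathcal M$ yields a strategy for $\mathcal T(r^5)$ whose EPRU is at least the policy's value minus $3\delta$.*

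**Proof.** While the counters are accurate, replacing true counts by stored ones, or the reverse, changes each side of a test by a factor of at most $r$. So a move legal in $\mathcal T(r)$ is legal in $\mathcal M$, and a move legal in $\mathcal M$ is legal in $\mathcal T(r^5)$. Also, $\min(1,\delta\hat U/\hat t\,)$ differs from the true per-round utility $\delta U/t$ by at most $r^2-1\le\delta$.

In either direction, copy the given strategy until round $H$ or the first inaccuracy, and make arbitrary legal moves afterward. By (2) and Lemma 8, we lose at most δ each to the reward error, to inaccuracy, and to the ages beyond $H$. □

### 7.5 Algorithm

**Algorithm 1.** Produce an ε-best response for a stationary oracle.

1. Construct $G_0$ and the parameters in Table 1.
2. Compute a rational $\tilde\beta\in[0,1]$ with $|\tilde\beta-\beta|\le\delta d/B$, by repeated squaring with truncation.
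3. Construct $\mathcal M$ with $\tilde\beta$ in place of β, and compute an optimal stationary policy.
4. Return the policy table, together with the simulations of Lemmas 9, 7, 6 and 4, in that order.

From these lemmas we obtain our main result.

**Theorem 1.** *Let $G$ have a stationary oracle, and let $0<\epsilon\le1/2$. Algorithm 1 deterministically outputs a description of a mixed strategy $s$ with $\mathrm{EPRU}(s)\ge\mathrm{OPT}(G)-\epsilon$, in time*

$$\mathrm{poly}(L)\cdot\big(\epsilon^{-1}\log_2(2/d)\big)^{O(\epsilon^{-3}\log(1/\epsilon))}.$$

**Proof.** Lemmas 4, 5, 7 and 9 give $\mathrm{OPT}(G)\le\mathrm{OPT}(\mathcal M)+11\delta$.

Using $\tilde\beta$ changes each transition by at most $\delta d$ in total variation. It therefore changes any policy's value by at most $\sum_jd(1-d)^{j-1}j\delta d=\delta$. So the computed policy is within $2\delta$ of optimal for $\mathcal M$.

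Translating it back loses at most $3\delta+6\delta+6\delta+2\delta=17\delta$. The total loss is at most $30\delta\le\epsilon$.

Each counter takes $O(2^p\log(HK))=(\epsilon^{-1}\log_2(2/d))^{O(1)}$ values, and there are $C=O(\epsilon^{-3}\log(1/\epsilon))$ counters. The number of states of $\mathcal M$ is thus at most the second factor in the stated bound. Its numerical data have $\mathrm{poly}(L,1/\epsilon)$ bits. Linear programming finds an optimal stationary policy of a discounted MDP in time polynomial in the numbers of states and actions and the bit length of the data [12]. □

**Running time analysis.** Since $\log_2(1/d)\le L$, the time is polynomial in $L$ for each fixed ε. The inequality $(\ln x)^m\le(m/\alpha)^mx^\alpha$ also gives the bound $\mathrm{poly}(L)\,2^{O(\epsilon^{-3}\log^2(1/\epsilon))}d^{-\alpha}$ for every fixed $\alpha>0$.

The returned strategy needs no search during play. Shuffles and subsets can be sampled one element at a time. Each use of Lemma 2 asks for one past value, or whether a redraw occurred in one interval. The answer is sampled by Bayes' rule from the nearest recorded values of that chain. A simulated round at age $t$ takes one table look-up and $\mathrm{poly}(L,1/\epsilon,\log t)$ arithmetic operations, dictionary operations and biased coin flips.

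## 8 More General Observation Models

### 8.1 Anonymous Oracles

**Definition.** An oracle is *anonymous* if each observation has one of the following outcomes, with probabilities that depend only on the agent's age and the number of actions it knows:

- nothing is returned;
- a new action is returned with a specified value $v$;
- a uniformly random known action is returned with a specified value $v$, which becomes its last value;
- a uniformly random known action is returned with a value distributed according to (1).

We assume that these probabilities can be computed in time polynomial in $L$ and the age. □

This class contains the stationary oracles. It also contains the history-independent oracles $\pi_{\rm Obs}(m,v)=\rho(v)/\mu$, which choose uniformly among all actions.

**Theorem 2.** *For an anonymous oracle and $0<\epsilon\le1/2$, an ε-best response can be computed in time $\mathrm{poly}(L)\exp\big(O(\epsilon^{-2}\log^3(1/(d\epsilon)))\big)$.*

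**Proof.** Take δ and $H$ from Table 1. Round the utilities as in Lemma 4, and keep only the terms $j\le H$ of (2). This loses at most $2\delta$, and we again call the result $G$. Let $\eta=\delta/\lceil\log_2(H/\delta)\rceil$. Call a percept governed by (1) a *re-reading*, and call it *fresh* if it comes from the π term.

*Buckets.* At round $t$, call a dyadic interval $I\subseteq\{1,\dots,t-1\}$ *narrow* if $|I|-1\le\eta(t-\max I)$. The maximal narrow intervals are the *buckets*. They partition the past, and as $t$ grows they only merge. The parent of a bucket is not narrow, so a bucket of length $2^a$ lies within $O(2^a/\eta)$ rounds of $t$. There are therefore $O(\eta^{-1}\log H)$ buckets.

Define a game $\tilde G$ as follows. When an action last read in bucket $I$ is re-read, replace $k$ in (1) by $\tilde k=t-\max I$. Then $\tilde k\le k\le(1+\eta)\tilde k$.

A sufficient state for $\tilde G$ is the age, together with the number of known actions for each bucket and last value. There are $(H+1)^{O(K\eta^{-1}\log H)}$ such states, so backward induction solves $\tilde G$ within the stated time.

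*Coupling.* Couple $G$ and $\tilde G$ using the same moves and the same choices by the oracle and by Inv. For each re-reading, use one uniform variable to decide freshness in both games, and one common draw from π. A re-reading that is fresh in $\tilde G$ is then fresh in $G$. Call it *discordant* if it is fresh only in $G$.

Let a strategy for either game, the *leader*, choose the moves. An agent in the other game can imitate it by sampling the leader's percepts as in Lemma 2. Conditional on the leader's play, including which of its re-readings are fresh, the discordance events are independent. We claim that the two percepts in any given round $t\le H$ differ with probability at most $2\delta$.

If $G$ leads, the percepts agree unless that action's latest fresh re-reading was discordant. By concavity of $1-\lambda^x$, this has conditional probability at most

$$1-\frac{1-\lambda^{\tilde k}}{1-\lambda^k}\le1-\frac{\tilde k}{k}\le\eta.$$

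If $\tilde G$ leads, consider the *run* of non-fresh re-readings of that action since its value was last drawn. The percepts agree unless one of these was discordant. Each is discordant with conditional probability $1-\lambda^{k-\tilde k}\le1-\lambda^{\eta\tilde k}$. So, with $\Lambda=\prod\lambda^{\tilde k}$ over the run, they differ with conditional probability at most $1-\Lambda^\eta\le\eta\ln(1/\Lambda)$.

For each run, the process that equals $1/\Lambda$ while the run lasts, and 0 afterward, is a nonnegative supermartingale starting at 1. Hence the run reaches $\Lambda<\delta/H$ with probability at most $\delta/H$. There are at most $H$ runs, so the percepts differ with probability at most $\delta+\eta\ln(H/\delta)\le2\delta$.

Strategies thus transfer in either direction with a loss of at most $2\delta$. The total loss is at most $6\delta\le\epsilon$. □

### 8.2 Arbitrary Oracles

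Now let $\pi_{\rm Obs}$ be a black box, as in Theorem 4 of [4]. A query supplies a history and receives the distribution of the next observation.

**Theorem 3.** *Let $\epsilon\le1/16$ and $d\le1/12$. Any algorithm that achieves expected EPRU at least $\mathrm{OPT}-\epsilon$ for every oracle needs, in the worst case, at least*

$$\tfrac18(1/\epsilon)^{1/(16d)-1}-1$$

*queries. This holds for randomized algorithms, counting queries made during play, and even when $\mu=3$, $c=0$ and $V=\{0,1\}$.*

**Proof.** Let $\pi(1)=\epsilon/3$ and $h=\lfloor d^{-1}\log_{16}(1/(8\epsilon))\rfloor\ge3$. Choose $z\in\{1,2\}^{h-3}$ uniformly at random.

The oracle returns nothing, except after one sequence of moves: two innovations, followed by exploitations of those two actions in the order $z$. After that sequence it returns the third action with value 1.

An agent that knows $z$ earns 1 in every round after round $h$. Since $1-d\ge4^{-d}$,

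$$\mathrm{OPT}\ge\sum_{t>h}w_t\ge\tfrac12(1-d)^{2h}\ge\tfrac12\,16^{-hd}\ge4\epsilon.$$

Each query tests at most one candidate for $z$, and the agent's own play tests one more. With $Q$ queries, the agent therefore receives the special observation with probability at most $(Q+1)2^{3-h}$. Without it, the agent earns nothing unless an innovation returns 1, which has probability at most ε.

Hence $(Q+1)2^{3-h}+\epsilon\ge3\epsilon$, that is, $Q+1\ge\epsilon\,2^{h-2}$. Finally, $8\epsilon\le\epsilon^{1/4}$ gives $2^h\ge\frac12(1/\epsilon)^{1/(16d)}$. □

## 9 Conclusion

### 9.1 Algorithms

The cost of finding a near-best response in Cultaptation depends on the observation model. For a fixed, small additive error, it is polylogarithmic in the lifetime for stationary oracles and at most quasi-polynomial for anonymous ones. For arbitrary black-box oracles it is necessarily exponential.

### 9.2 Future Work

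Our constants are too large for tournament play, and we have not implemented the algorithms. We do not know whether the running time can be made polynomial in $1/\epsilon$, whether the error can be made multiplicative, or whether Theorem 1 extends to anonymous oracles. Computing equilibria, where the oracle must be generated by the strategy itself, also remains open.
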